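\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nph}{\|\varphi\|_{\mathscr H}}
\allowdisplaybreaks

\begin{document}

\title{\LARGE \bf Estimates for weighted homogeneous systems of positive degree:\\ Admissible unbounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted homogeneous time delay systems of positive degree $\mu$ whose right-hand side is continuous and whose delay-free part is asymptotically stable. The delay may be unbounded, time-varying and distributed. We give an explicit integral condition on the delay under which the small solutions of every such system obey the estimate of order $t^{-1/\mu}$ known for constant delays, with constants determined by the delay-free system. In dimension two or more, the condition is also necessary for this property. In these dimensions, a nondecreasing delay either is $o(t)$ and preserves the estimate, or makes arbitrarily small solutions of some system escape in finite time. For a stationary distributed delay, the estimate holds for all systems if and only if the tail of the kernel is $O(t^{-1-\bar r/\mu})$, where $\bar r$ is the largest weight. The worst-case rate for heavier power tails is found as well. An estimate of the attraction region is computed for delays that grow linearly with a small enough slope.
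\end{abstract}

\section{Introduction}
A homogeneous system of positive degree moves slowly near the origin, so a fixed delay has little effect on its small solutions. Aleksandrov and Zhabko showed by the Razumikhin method that asymptotic stability of the delay-free system persists for any value of the delay, both for standard \cite{AZ12} and for weighted \cite{AZ14} dilations, see also \cite{EPPR16}. Lyapunov-Krasovskii functionals for these systems were constructed in \cite{ZA21,EA21}, and the two methods were compared in \cite{PAMZ}. Combining them, Portilla, Alexandrova and Mondi\'e \cite[Theorem~5]{PAM21} obtained for $\dot x(t)=f(x(t),x(t-h))$ the estimate
\begin{equation}\label{est}
\|x(t)\|\le\frac{\hat c_1\nph}{(1+\hat c_2\nph^{\mu}t)^{1/\mu}},\quad t\ge0,
\end{equation}
for initial functions with $\nph<\Delta$. There, $f$ is continuously differentiable in the first argument and locally Lipschitz in the second one. Distributed delays over a bounded interval were treated later by Aleksandrov, Efimov and Fridman \cite{AEF23,AEF24}.

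The radius $\Delta$ of \cite{PAM21} vanishes as $h\to\infty$, and less is known about unbounded delays. Decay rates are available for positive cooperative systems \cite{FCJ14,CL15} and for scalar equations \cite{App16}, where order arguments apply. Sufficient stability conditions for homogeneous equations and systems with a linearly increasing delay are given in \cite{ZC15,EZY23}. We are not aware of an earlier description of the delays under which \eqref{est} survives for all homogeneous systems.

This paper gives such a description. The right-hand side is only required to be continuous, and no order structure is used. The main result, Theorem~\ref{th:main}, is an integral condition on the delay which is sufficient, and for $n\ge2$ necessary, for every system to satisfy \eqref{est} near the origin with $\hat c_1,\hat c_2$ determined by its delay-free part. For monotone pointwise delays ($n\ge2$) and for stationary distributed delays, the thresholds are explicit and remain exact when arbitrary constants are allowed in \eqref{est}.

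Three ideas are borrowed. The use of the delay-free Lyapunov function together with a bound for the increments of the solution is that of \cite{AZ12,AZ14}. Comparison functions that vary little over the delay interval appear in \cite{AZ12,PAM21}. Weighting the past by a ratio of values of the comparison function is usual for unbounded delays \cite{FCJ14,CL15,App16}. Our new step is to let the delay reach arbitrarily far back and to control the remote past only on average, in the time scale of the comparison function. This is what makes the resulting condition necessary.

Section~II describes the systems, and Section~III contains the comparison theorem. Section~IV deals with the attraction region and Section~V with the decay of solutions. Two examples are computed in Section~VI.

\textbf{Notation:} Weights $r_1,\dots,r_n>0$ and numbers $\mu>0$, $p\ge1$ are fixed throughout. The coordinates are ordered so that $r_n=\bar r=\max_i r_i$, and
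\[
\omega=1+\bar r/\mu,\qquad \|x\|=\Bigl(\sum_{i=1}^n|x_i|^{p/r_i}\Bigr)^{1/p}.
\]
Thus $\mu\omega=\mu+\bar r$ and $|x_i|\le\|x\|^{r_i}$. Initial functions are bounded and continuous on $(-\infty,0]$, and $\nph=\sup_{s\le0}\|\varphi(s)\|$. We write $s^+=\max\{s,0\}$, and $e_n$ is the last coordinate vector.

\section{Preliminaries}
Let $\delta_c x=(c^{r_1}x_1,\dots,c^{r_n}x_n)^T$, $c>0$. A scalar function of one or several vectors is \emph{homogeneous of degree} $\gamma$ if applying $\delta_c$ to all its arguments multiplies it by $c^\gamma$.

By a \emph{delay} we mean a family $\nu=(\nu_t)_{t\ge0}$ of Borel probability measures, with $\nu_t$ concentrated on $(-\infty,t]$ and $t\mapsto\nu_t(E)$ measurable for each Borel set $E$. We consider the system
\begin{equation}\label{sys}
\dot x(t)=\int f(x(t),x(s))\,\nu_t(ds),\quad t\ge0,
\end{equation}
with $x(s)=\varphi(s)$ for $s\le0$. The unit mass at $t-\tau(t)$, where $\tau\ge0$ is measurable, gives the \emph{pointwise delay} system $\dot x(t)=f(x(t),x(t-\tau(t)))$.

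\begin{assumption}\label{as1}
The function $f:\R^{2n}\to\R^n$ is continuous, and each $f_i$ is homogeneous of degree $\mu+r_i$.
\end{assumption}
\begin{assumption}\label{as2}
The origin is asymptotically stable for $\dot x=f(x,x)$.
\end{assumption}
Denote by $\mathcal F$ the set of functions satisfying both assumptions. Solutions of \eqref{sys} are locally absolutely continuous for $t\ge0$ and satisfy the equation almost everywhere. They exist locally by Schauder's theorem and can be continued as long as they stay bounded. Uniqueness is not assumed. When we say that an estimate holds, we mean that every maximal solution is defined for all $t\ge0$ and satisfies it. The initial time is always zero.

Let $f\in\mathcal F$ and $\gamma>\bar r$. By Rosier's theorem \cite{Ros92}, there is a positive definite $V\in C^1$, homogeneous of degree $\gamma$, with $\nabla V(x)^Tf(x,x)<0$ for $x\ne0$. Put
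\[
N=V^{1/\gamma},\qquad W(x,y)=\nabla N(x)^Tf(x,y),\quad x\neq0.
\]
These functions are homogeneous of degrees $1$ and $1+\mu$. Homogeneity and compactness give positive constants such that
\begin{gather}
a_0\|x\|\le N(x)\le a_1\|x\|,\quad W(x,x)\le-wN(x)^{1+\mu},\notag\\
|f_i(x,y)|\le m_i\max\{N(x),N(y)\}^{\mu+r_i}.\label{fi}
\end{gather}
Fix any $\theta\in(0,1)$ and $\rho\in(0,w\theta^\mu)$, and set
\begin{equation}\label{c12}
\hat c_1=\frac{a_1}{a_0\theta},\qquad \hat c_2=\mu\rho\Bigl(\frac{a_1}{\theta}\Bigr)^{\mu}.
\end{equation}
These two constants involve the delay-free system only.

\begin{definition}
A delay is \emph{admissible} if for every $f\in\mathcal F$ there are $\hat c_1,\hat c_2,\Delta>0$ such that \eqref{est} holds for $\nph<\Delta$, and $\hat c_1,\hat c_2$ can be taken the same for all $f$ with the same delay-free part $f(x,x)$.
\end{definition}
The constants of \cite{PAM21} behave in this way: as the neighbourhood shrinks, they tend to limits that depend on $f$ only through the delay-free system.

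Our counterexamples are built on the $C^1$ vector field
\[
g_i(x)=-\frac{r_i}{\mu}|x_i|^{\mu/r_i}x_i,\quad i=1,\dots,n.
\]
The system $\dot x=g(x)$ is asymptotically stable, and its $i$th equation has the solutions $(A+t)^{-r_i/\mu}$, $A>0$.

\section{The Comparison Construction}
In this section, $f\in\mathcal F$ is fixed. We first bound $W$ away from the diagonal.

\begin{lemma}\label{lem:const}
There are $\alpha>1$ and $\kappa,M,\varepsilon>0$ with
\begin{equation}\label{small}
M\varepsilon<\min\{\kappa,1-\theta\}
\end{equation}
such that the following holds with $\eta=\rho^{-1}\ln\alpha$. If $\theta\le N(z)\le1$, then for all $y$
\begin{equation}\label{far}
\rho N(z)+W(z,y)\le-\kappa+M\max\{1,N(y)\}^{\mu\omega}.
\end{equation}
If, in addition, $N(y)\le\alpha$ and for all $i$
\begin{equation}\label{close}
|y_i-z_i|\le m_i\alpha^{r_i}\bigl(\alpha^{\mu\omega}\eta+\varepsilon(1+\eta)\bigr),
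\end{equation}
then
\begin{equation}\label{near}
\rho N(z)+W(z,y)\le-\kappa.
\end{equation}
\end{lemma}
\begin{proof}
Put $2\kappa=\theta(w\theta^\mu-\rho)$. On the compact set $\theta\le N(z)\le1$ we have $\rho N(z)+W(z,z)\le-2\kappa$. Let $\beta_i$ be the maximum of $|\partial N/\partial z_i|$ on this set. By \eqref{fi}, bound \eqref{far} holds with $M=\rho+\kappa+\sum_i\beta_im_i$. The right-hand side of \eqref{close} tends to zero as $\alpha\to1$ and $\varepsilon\to0$. Hence \eqref{small} and, by uniform continuity, \eqref{near} hold once $\alpha-1$ and $\varepsilon$ are small.
\end{proof}

Any constants with these properties may be used below. None of them depends on the delay.

A \emph{comparison function} is a locally absolutely continuous $u:\R\to(0,\infty)$ which is constant on $(-\infty,0]$ and satisfies $-\rho u^{1+\mu}\le\dot u\le0$ almost everywhere. It defines a time scale $\sigma$, a recent past $B_t$, and a weight $k(t)$ of the remote past:
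\begin{gather*}
\sigma(s,t)=\int_s^tu^\mu(\xi)\,d\xi,\quad B_t=\{s\in[0,t]:\sigma(s,t)\le\eta\},\\
k(t)=\int_{s\notin B_t}\Bigl(\frac{u(s)}{u(t)}\Bigr)^{\mu\omega}\nu_t(ds).
\end{gather*}

\begin{theorem}\label{th:comp}
Let a comparison function satisfy
\begin{equation}\label{avg}
\int_{t_1}^{t_2}k(t)u^\mu(t)\,dt\le\varepsilon\bigl(1+\sigma(t_1,t_2)\bigr)
\end{equation}
for all $0\le t_1\le t_2$. If $N(\varphi(s))\le\theta u(0)$ for $s\le0$, then $N(x(t))<u(t)$ for all $t\ge0$.
\end{theorem}
\begin{proof}
Put $v(t)=N(x(t))/u(t)$. A solution with $v<1$ is bounded and can be continued. So it is enough to exclude a first instant $t^*>0$ with $v(t^*)=1$. Suppose that there is one, and consider $t\in[0,t^*]$.

For $s\in B_t$ we have $\ln(u(s)/u(t))\le\rho\sigma(s,t)\le\ln\alpha$. Therefore \eqref{fi} gives
\begin{align*}
|\dot x_i(t)|&\le m_i\int u^{\mu+r_i}(s)\,\nu_t(ds)\\
&\le m_iu^{\mu+r_i}(t)\bigl(\alpha^{\mu\omega}+k(t)\bigr).
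\end{align*}
Integrating this bound and using \eqref{avg}, we get for $s\in B_t$
\begin{align*}
|x_i(t)-x_i(s)|&\le m_iu^{r_i}(s)\int_s^t(\alpha^{\mu\omega}+k)u^\mu\,d\xi\\
&\le m_i\alpha^{r_i}u^{r_i}(t)\bigl(\alpha^{\mu\omega}\eta+\varepsilon(1+\eta)\bigr).
\end{align*}

Let $t_1\in[0,t^*)$ be the last instant before $t^*$ with $v(t_1)=\theta$. For $t\in[t_1,t^*]$ put $z=\delta_{1/u(t)}x(t)$ and $y(s)=\delta_{1/u(t)}x(s)$. Then $N(z)=v(t)\in[\theta,1]$ and $N(y(s))\le u(s)/u(t)$. We have just shown that $N(y(s))\le\alpha$ and \eqref{close} hold for $s\in B_t$. Using homogeneity, \eqref{near} on $B_t$ and \eqref{far} off $B_t$, we obtain
\begin{align*}
\dot v(t)&\le u^\mu(t)\int\bigl(\rho N(z)+W(z,y(s))\bigr)\nu_t(ds)\\
&\le u^\mu(t)\bigl(-\kappa+Mk(t)\bigr).
\end{align*}
Integration over $[t_1,t^*]$ and \eqref{avg} yield
\[
1-\theta\le M\varepsilon+(M\varepsilon-\kappa)\sigma(t_1,t^*),
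\]
which contradicts \eqref{small}.
\end{proof}

Estimate \eqref{est} corresponds to the comparison functions
\[
u_A(t)=\bigl(\mu\rho(A+t^+)\bigr)^{-1/\mu},\quad A>0.
\]
For them, with $\lambda=(A+t)/(A+s^+)$,
\begin{equation}\label{lam}
B_t=\{s\in[0,t]:\lambda\le\alpha^\mu\},\quad k(t)=\int_{s\notin B_t}\lambda^\omega\nu_t(ds).
\end{equation}
Given $\varphi\ne0$, put
\[
A_\varphi=\bigl(\hat c_2\nph^\mu\bigr)^{-1}.
\]
Then $\theta u_{A_\varphi}(0)=a_1\nph$. Hence, if $u_{A_\varphi}$ satisfies \eqref{avg}, Theorem~\ref{th:comp} gives \eqref{est} with the constants \eqref{c12}. Below, \eqref{avg} is always verified for all large $A$, so the case $\varphi=0$ follows by letting $A\to\infty$.

\section{Estimates for the Attraction Region}
Every system in $\mathcal F$ tolerates some linear growth of the delay, with no loss in the decay exponent.

\begin{theorem}\label{th:lin}
Let $f\in\mathcal F$, $h\ge0$, and
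\[
q=1-\alpha^{-\mu},\qquad q_1=\min\{q,\ \mu\rho\varepsilon\alpha^{-\mu\omega}\}.
\]
If each $\nu_t$ is concentrated on $[t-h-qt,\,t]$, then \eqref{est} holds with the constants \eqref{c12} for
\[
\nph<\Delta=\Bigl(\frac{q_1}{\hat c_2h}\Bigr)^{1/\mu}.
\]
In particular, this ball lies in the attraction region. For $h=0$ the estimate is global.
\end{theorem}
\begin{proof}
We check \eqref{avg} for $u_A$ whenever $h\le q_1A$. On the support of $\nu_t$,
\[
A+s^+\ge A-h+(1-q)t\ge(1-q)(A+t),
\]
that is, $\lambda\le\alpha^\mu$. By \eqref{lam}, only negative $s$ contribute to $k(t)$, and they occur only for $t<\alpha^\mu h$. For them $\lambda=1+t/A$, so $k(t)u_A^\mu(t)\le\alpha^{\mu(\omega-1)}/(\mu\rho A)$. Thus
\[
\int_0^\infty k\,u_A^\mu\,dt\le\frac{h\alpha^{\mu\omega}}{\mu\rho A}\le\varepsilon.\qedhere
\]
\end{proof}

The slope $q$ depends on the system. The next theorem shows that no positive slope suits all systems, even if it is reached only on average and along a sparse sequence of times.

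\begin{theorem}\label{th:blow}
Let $n\ge2$ and
\begin{equation}\label{mean}
\limsup_{T\to\infty}\frac1{T^2}\int_0^T\!\!\int(t-s^+)\,\nu_t(ds)\,dt>0.
\end{equation}
Then there is $f\in\mathcal F\cap C^1$ for which \eqref{sys} has solutions with arbitrarily small $\nph$ that become unbounded in finite time.
\end{theorem}
\begin{proof}
\emph{Step 1: time windows.} Consider the probability measure $T^{-1}\nu_t(ds)dt$, $0\le t\le T$. By \eqref{mean}, there are an integer $J$ and arbitrarily large $T$ for which the variable $(t-s^+)/T\in[0,1]$ has mean at least $3/J$. It is then at least $2/J$ with probability at least $1/J$. This event is covered by the events
\[
\{s\le iT/J,\ t\ge(i+1)T/J\},\quad i=1,\dots,J-1.
\]
So, for some fixed $i$, the $i$th event has probability at least $J^{-2}$ for arbitrarily large $T$. Put $S=iT/J$, $b=(i+1)/i>1$ and $b'=J/i$. For arbitrarily large $S$,
\begin{equation}\label{window}
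\int_{bS}^{b'S}\nu_t((-\infty,S])\,dt\ge S/J^2.
\end{equation}

\emph{Step 2: the system.} The sets
\begin{align*}
\mathcal C&=\{x:\ 2|x_n|^{\mu/\bar r}\le|x_1|^{\mu/r_1}\},\\
Z&=\{(x,y):\ x=y\ \text{ or }\ x\in\mathcal C\}
\end{align*}
are closed and invariant under dilations. On the Euclidean unit sphere of $\R^{2n}$, take a smooth nonnegative function that vanishes exactly at the points of $Z$. Extend it to a homogeneous function $G$ of degree $\mu+\bar r$. Each nonzero dilation orbit meets the sphere once and transversally, so $G$ is smooth off the origin. Its partial derivatives are homogeneous of degrees $\mu+\bar r-r_j>0$ and thus tend to zero at the origin. Hence $G\in C^1$, and for every $K>0$
\[
f(x,y)=g(x)+KG(x,y)e_n
\]
belongs to $\mathcal F\cap C^1$.

Let $Y$ be the compact set of pairs $(x,y)$ such that $x_n=1$, $x_j=0$ for $1<j<n$, and
\[
|x_1|^{\mu/r_1}\le\frac{3+b}{1+b},\quad y\in\mathcal C,\quad\|y\|\le2(3+b')^{1/\mu}.
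\]
As $b>1$, on $Y$ we have $x\notin\mathcal C$, and therefore $x\ne y$. So $G\ge G_0>0$ on $Y$. Fix $K>(3+b')\bar rJ^2/(\mu G_0)$.

\emph{Step 3: escape.} For $S$ satisfying \eqref{window}, take the constant initial function with $\varphi_1=S^{-r_1/\mu}$, $\varphi_n=(3S)^{-\bar r/\mu}$ and all other components zero. The solution is unique, since $f\in C^1$. Suppose that it exists on $[0,b'S]$. Because $G\ge0$,
\[
x_1(t)=(S+t)^{-r_1/\mu},\qquad x_n(t)\ge(3S+t)^{-\bar r/\mu},
\]
and the other components vanish. The solution of $\dot x=g(x)$ starting at $\varphi(0)$ stays in $\mathcal C$ on $[0,S]$, so it coincides with $x$ there. Thus $x(s)\in\mathcal C$ and $\|x(s)\|\le2S^{-1/\mu}$ for $s\le S$.

It follows that for $t\in[bS,b'S]$ and $s\le S$ the dilation with parameter $x_n(t)^{-1/\bar r}$ maps $(x(t),x(s))$ into $Y$. Hence $G(x(t),x(s))\ge G_0x_n(t)^{1+\mu/\bar r}$, and on $[bS,b'S]$
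\[
\frac{d}{dt}x_n^{-\mu/\bar r}\le1-\frac{\mu}{\bar r}KG_0\,\nu_t((-\infty,S]).
\]
By \eqref{window},
\[
x_n^{-\mu/\bar r}(b'S)\le S\Bigl(3+b'-\frac{\mu KG_0}{\bar rJ^2}\Bigr)<0,
\]
which is impossible. So the solution escapes by time $b'S$. Finally, $\nph\to0$ as $S\to\infty$.
\end{proof}

\begin{corollary}\label{cor:point}
Let $\tau$ be a pointwise delay.

(a) If $\tau$ is locally bounded and $\tau(t)=o(t)$, it is admissible.

(b) Let $n\ge2$, and let $\tau(t)$ or $t-\tau(t)$ be nondecreasing. Then either $\tau$ is as in (a), or the conclusion of Theorem~\ref{th:blow} holds.
\end{corollary}
\begin{proof}
In case (a), for each $q>0$ there is $h$ with $\tau(t)\le h+qt$, and Theorem~\ref{th:lin} applies.

In case (b), $\tau$ is locally bounded. If it is not $o(t)$, then $\tau(T)\ge cT$ for some $c\in(0,1)$ and arbitrarily large $T$. Let $s=t-\tau(t)$. If $\tau$ is nondecreasing, then $t-s^+\ge cT$ on $[T,2T]$. If $t-\tau(t)$ is nondecreasing, then $t-s^+\ge cT/2$ on $[(1-c/2)T,T]$. Both imply \eqref{mean}.
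\end{proof}

\section{Estimates for the Solutions}
\subsection{General Delays}
With $\lambda=(A+t)/(A+s^+)$ as before, define
\begin{align*}
D_A(t)&=\int(\lambda^\omega-1)\,\nu_t(ds),\\
\Theta(A)&=\sup_{T>0}\frac1{A+T}\int_0^TD_A(t)\,dt.
\end{align*}
The function $\Theta$, with values in $[0,\infty]$, depends only on the delay and on the ratio $\bar r/\mu$.

\begin{lemma}\label{lem:theta}
Let $f\in\mathcal F$ and
\[
C_*=\frac{\max\{1,1/(\mu\rho)\}}{1-\alpha^{-\mu\omega}}+\frac{2\alpha^{\mu\omega+\mu/2}}{\mu\rho}.
\]
If $\Theta(A)\le\min\{1,\varepsilon^2/C_*^2\}$, then $u_A$ satisfies \eqref{avg}.
\end{lemma}
\begin{proof}
Write $\Theta=\Theta(A)$ and $T_0=(\alpha^\mu-1)A$. If $s\notin B_t$, then either $\lambda>\alpha^\mu$, or $s<0$ and $\lambda=1+t/A\le\alpha^\mu$. Therefore
\[
k(t)\le\frac{D_A(t)}{1-\alpha^{-\mu\omega}}+\alpha^{\mu\omega}\nu_t((-\infty,0))\mathbf 1_{[0,T_0]}(t).
\]
For the first term, integration by parts and the definition of $\Theta$ give
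\begin{align*}
\int_{t_1}^{t_2}D_Au_A^\mu\,dt&\le\frac{\Theta}{\mu\rho}\Bigl(1+\ln\frac{A+t_2}{A+t_1}\Bigr)\\
&=\frac{\Theta}{\mu\rho}+\Theta\,\sigma(t_1,t_2).
\end{align*}
For the second term, note that $D_A(t)\ge(t/A)\nu_t((-\infty,0))$. Treating $t\le\zeta A$ and $t>\zeta A$ separately, we find
\[
\frac1A\int_0^{T_0}\nu_t((-\infty,0))\,dt\le\inf_{\zeta>0}\Bigl(\zeta+\frac{\alpha^\mu\Theta}{\zeta}\Bigr)=2\sqrt{\alpha^\mu\Theta}.
\]
Since $u_A^\mu\le1/(\mu\rho A)$ and $\Theta\le\sqrt\Theta$, the left-hand side of \eqref{avg} is at most $C_*\sqrt\Theta\,(1+\sigma(t_1,t_2))$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
If
\begin{equation}\label{crit}
\lim_{A\to\infty}\Theta(A)=0,
\end{equation}
then the delay is admissible. Namely, let $f\in\mathcal F$, and let the hypothesis of Lemma~\ref{lem:theta} hold for all $A\ge A_0>0$. Then \eqref{est} holds with the constants \eqref{c12} for $\nph<(\hat c_2A_0)^{-1/\mu}$.

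Conversely, if $n\ge2$, every admissible delay satisfies \eqref{crit}.
\end{theorem}
\begin{proof}
The first part follows from Lemma~\ref{lem:theta} and Theorem~\ref{th:comp}, applied with $A=A_\varphi$.

For the converse, consider for $K>0$ the functions
\[
f(x,y)=g(x)+K\bigl(|y_1|^{\mu\omega/r_1}-|x_1|^{\mu\omega/r_1}\bigr)e_n.
\]
They belong to $\mathcal F\cap C^1$ and share the delay-free part $g$. By admissibility, they satisfy \eqref{est} for $\nph<\Delta_K$ with some $\hat c_1,\hat c_2$ independent of $K$.

Let $A>\Delta_K^{-\mu}$, and take $\varphi\equiv(A^{-r_1/\mu},0,\dots,0)^T$. Then $x_1(t)=(A+t^+)^{-r_1/\mu}$, and
\[
\dot x_n=g_n(x)+K(A+t)^{-\omega}D_A(t),\quad x_n(0)=0.
\]
In particular, $x_n\ge0$. By \eqref{est}, $\|x(t)\|\le c(A+t)^{-1/\mu}$ with $c=\hat c_1\min\{1,\hat c_2\}^{-1/\mu}$. Hence
\[
x_n\le c^{\bar r}(A+t)^{1-\omega},\qquad|g_n(x)|\le\frac{\bar r}{\mu}c^{\mu\omega}(A+t)^{-\omega},
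\]
and so
\[
\frac d{dt}\bigl[(A+t)^\omega x_n(t)\bigr]\ge KD_A(t)-\frac{\bar r}{\mu}c^{\mu\omega}.
\]
Integrating over $[0,T]$ and dividing by $A+T$, we get
\[
K\,\Theta(A)\le c^{\bar r}+\frac{\bar r}{\mu}c^{\mu\omega}\quad\text{for all }A>\Delta_K^{-\mu}.
\]
The right-hand side does not depend on $K$, and \eqref{crit} follows.
\end{proof}

\begin{remark}
An admissible delay need not be $o(t)$. Let $\tau(t)=t$ on a measurable set $E\subset[0,\infty)$ and $\tau(t)=0$ elsewhere. Then \eqref{crit} holds if and only if $|E\cap[T,\infty)|=O(T^{-\bar r/\mu})$. Indeed, $\Theta(A)<\infty$ gives $|E\cap[T,2T]|=O(T^{1-\omega})$, and we sum over dyadic intervals. Conversely, the bound on $E$ gives $\int_{E\cap[0,T]}t^\omega dt\le CT$, whence $\Theta(A)\le2^\omega(|E|/A+CA^{-\omega})$.
\end{remark}

\begin{remark}
The converse in Theorem~\ref{th:main} uses the requirement that $\hat c_1,\hat c_2$ depend on $f$ only through $f(x,x)$. For general delays we do not claim it without this requirement. The negative statements in Corollaries~\ref{cor:point} and~\ref{cor:ker} do not need it.
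\end{remark}

\subsection{Stationary Distributed Delays}
Let $\pi$ be a probability measure on $[0,\infty)$ with tail $F(t)=\pi((t,\infty))$, and consider
\begin{equation}\label{conv}
\dot x(t)=\int_{[0,\infty)}f(x(t),x(t-\xi))\,\pi(d\xi).
\end{equation}
Here Theorem~\ref{th:comp} also gives the rate of decay when \eqref{est} fails. Call $\psi:(0,\infty)\to(0,\infty)$ a \emph{profile} if it is nonincreasing, tends to zero at infinity, and $t^\omega\psi(t)$ is nondecreasing.

\begin{theorem}\label{th:ker}
(a) Let $f\in\mathcal F$, and let $\psi$ be a profile with $F(t)=O(\psi(t))$ as $t\to\infty$. There is $\Delta>0$ such that the solutions of \eqref{conv} with $0<\nph<\Delta$ satisfy
\[
\|x(t)\|\le\hat c_1\nph\Bigl(\frac{\psi(A_\varphi+t)}{\psi(A_\varphi)}\Bigr)^{1/(\mu+\bar r)},\quad t\ge0.
\]

(b) There is $f\in\mathcal F\cap C^1$ such that, for every $\pi$, system \eqref{conv} has solutions with arbitrarily small $\nph>0$ and
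\[
\|x(t)\|\ge\nph\bigl(F(t)/2\bigr)^{1/(\mu+\bar r)},\quad t\ge0.
\]
\end{theorem}
\begin{proof}
(a) A profile is locally Lipschitz, with $0\le-\dot\psi/\psi\le\omega/t$. Put
\[
u(t)=(\mu\rho A)^{-1/\mu}\Bigl(\frac{\psi(A+t^+)}{\psi(A)}\Bigr)^{1/(\mu\omega)}.
\]
This is a comparison function, because
\[
0\le-\frac{\dot u}{u}\le\frac1{\mu(A+t)}\le\rho u^\mu\le\frac1{\mu A},\quad t>0.
\]
The last inequality shows that $s=t-\xi\notin B_t$ implies $\xi>\min\{t,cA\}$, where $c=\mu\rho\eta$.

Let $A$ be so large that $F\le C_F\psi$ on $[A/2,\infty)$, with a fixed $C_F$. The integrand in $k(t)$ is $\psi(A+s^+)/\psi(A+t)$. For $\xi\le(A+t)/2$ it is at most $2^\omega$. For the other $\xi$ it is at most $\psi(A)/\psi(A+t)$, and their total mass is at most $2^\omega C_F\psi(A+t)$. Hence
\[
k(t)\le2^\omega\bigl(F(\min\{t,cA\})+C_F\psi(A)\bigr),
\]
and the left-hand side of \eqref{avg} does not exceed
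\[
\frac{2^\omega}{\mu\rho A}\int_0^{cA}F\,dt+2^\omega\bigl(F(cA)+C_F\psi(A)\bigr)\sigma(t_1,t_2).
\]
The first term and the coefficient of $\sigma(t_1,t_2)$ tend to zero as $A\to\infty$. So \eqref{avg} holds for all large $A$, and Theorem~\ref{th:comp} with $A=A_\varphi$ gives the claim.

(b) Take $f(x,y)=2g(x)-g(y)$ and $\varphi\equiv ae_n$, $a>0$. Only the last component of the solution is nonzero. With $m=1+\mu/\bar r$, as long as it is positive,
\[
\frac{\mu}{\bar r}\dot x_n(t)=-2x_n^m(t)+\int x_n^m(t-\xi)\,\pi(d\xi).
\]
This equation keeps $x_n$ in $(0,a]$. Fix $T\ge0$. On $[0,T]$ the right-hand side is at least $-2x_n^m+a^mF(T)$. Thus $x_n^m$, which starts at $a^m$, cannot fall below $a^mF(T)/2$ on this interval. Since $x_n^m=\|x\|^{\mu+\bar r}$, the bound follows.
\end{proof}

\begin{corollary}\label{cor:ker}
For system \eqref{conv} the following holds.

(a) The trivial solution is asymptotically stable for every $f\in\mathcal F$ and every $\pi$.

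(b) Every $f\in\mathcal F$ admits an estimate \eqref{est} with some $\hat c_1,\hat c_2,\Delta>0$ if and only if $F(t)=O(t^{-1-\bar r/\mu})$. In this case the delay is admissible.

(c) If $F(t)$ is of exact order $t^{-\ell}$ with $0<\ell\le\omega$, then small solutions are $O(t^{-\ell/(\mu+\bar r)})$ for every $f\in\mathcal F$, and this order is attained for some $f$.
\end{corollary}
\begin{proof}
For (a), use the profile
\[
\psi(t)=\int\min\{1,(1+\xi)^\omega t^{-\omega}\}\,\pi(d\xi)\ge F(t).
\]
For (b) and (c), use both parts of Theorem~\ref{th:ker} with $\psi(t)=t^{-\omega}$ and $\psi(t)=t^{-\ell}$, respectively.
\end{proof}

\section{Illustrative Examples}
To compare constants, we take the genetic network of \cite[Section~VI]{PAM21}, extended from the positive quadrant to the plane:
\begin{align*}
f_1(x,y)&=-9x_1|x_1|+0.25\,y_2,\\
f_2(x,y)&=-18x_2|x_2|^{1/2}+0.5\,x_2y_1.
\end{align*}
Here $(r_1,r_2)=(1,2)$, $\mu=1$ and $\omega=3$. As in \cite{PAM21}, let $V=x_1^4+x_2^2$ and $p=5$. Then $a_0=1$ and $a_1=2^{1/20}$. Since $|x_1|^5+|x_2|^{5/2}\ge2^{-1/4}N(x)^5$,
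\[
W(x,y)\le-7.5N(x)^2+\tfrac14N(y)^2+\tfrac14N(x)N(y).
\]
Choose $\theta=0.8$ and $\rho=3$. For $0.8\le N(z)\le1$ and $N(y)\le2$,
\[
3N(z)+W(z,y)\le3.5N(z)-7.5N(z)^2+1\le-1.
\]
For arbitrary $y$ and $l=\max\{1,N(y)\}$, the left-hand side is at most $-2.4+(l^2+l)/4\le-1+l^3/8$. So Lemma~\ref{lem:const} holds with $\alpha=2$, $\kappa=1$, $M=1/8$ and $\varepsilon=4/3$, which gives $q=q_1=1/2$. By Theorem~\ref{th:lin}, for every measurable delay $\tau(t)\le10+t/2$,
\[
\|x(t)\|\le\frac{1.3\,\nph}{1+3.88\,\nph\,t}\quad\text{if }\ \nph\le0.01287.
\]
The radii in \cite{PAM21} are smaller than $H_2\le\mathrm w/(8hL)$, in the notation of that paper. The constants listed there give $\mathrm w=34$ and $L=3303.5$, so $H_2<1.287\cdot10^{-4}$ for the constant delay $h=10$. The new radius is thus a hundred times larger.

The equation $\dot x(t)=-x^3(t-\tau(t))$ has no undelayed term and is not cooperative. Here $r_1=1$, $\mu=2$, $N=|x|$ and $m_1=1$. Take $\theta=0.9$, $\rho=0.3$, $\alpha=1.05$ and $\varepsilon=0.01$. The right-hand side of \eqref{close} is below $0.21$, and $0.3z-(z-0.21)^3\le-0.05$ on $[0.9,1]$. Hence Lemma~\ref{lem:const} holds with $\kappa=0.05$ and $M=1.35$. Small solutions are therefore $O(t^{-1/2})$ for all measurable delays $\tau(t)\le h+0.09\,t$.

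\section{Conclusion}
The decay estimate for weighted homogeneous systems of positive degree extends to continuous right-hand sides and to all delays satisfying \eqref{crit}. In dimension two or more, no other delay preserves it for all systems with constants set by the delay-free dynamics. The largest slope of the delay that a given system tolerates is bounded from below in Theorem~\ref{th:lin}, but we have not determined it.

\end{document}
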